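# Certifying All Accuracies at Once in ε-Best-Answer Identification for Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourdan and Degenne (2022) gave an asymptotically optimal algorithm for finding an $\varepsilon$-optimal answer in transductive linear bandits, for one accuracy $\varepsilon$ fixed before sampling. We extend their theorem to a single run that certifies every accuracy in an arbitrary set, so that $\varepsilon$ may be chosen from the data. We determine the exact asymptotic cost of this requirement at every instance, through a lower bound and a matching algorithm with a finite-confidence guarantee. Optimality at a prescribed accuracy can always be kept while staying within a factor $\mathrm e\approx2.718$ of the optimum at all finer accuracies, and this factor cannot be improved. In Gaussian multi-armed bandits, one run is asymptotically optimal for all $\varepsilon\ge0$ simultaneously. By contrast, the best worst-case factor for sampling rules that ignore the confidence level is the dimension $d$.

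## 1 Introduction

In a stochastic bandit, a learner repeatedly selects an arm and receives a noisy measurement of its mean. In fixed-confidence pure exploration, it must answer a question about the means with error probability at most $\delta$, using few measurements. The standard question is best-arm identification (BAI), studied for unstructured arms (Garivier and Kaufmann, 2016) and for linear models (Soare et al., 2014; Fiez et al., 2019; Degenne et al., 2020).

Near ties make BAI expensive, which motivates asking only for an $\varepsilon$-optimal answer ($\varepsilon$-BAI; Even-Dar et al., 2002). For transductive linear bandits, Jourdan and Degenne (2022, Theorem 4.1) show that their $(\varepsilon,\delta)$-PAC algorithm L$\varepsilon$BAI satisfies
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\ln(1/\delta)}\le T_\varepsilon(\mu),\tag{1}$$
where $T_\varepsilon(\mu)$ is the optimal constant. They assume a bounded parameter set and a unique *furthest answer*, that is, a unique answer whose $\varepsilon$-optimality is cheapest to verify.

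Guarantee (1) concerns only the accuracy given to the sampling rule. However, the accuracy that an experimenter can afford depends on the unknown $\mu$. We therefore ask for one run, with a stopping time $\tau_{\varepsilon,\delta}$ for each $\varepsilon$, that competes with all the separately tuned algorithms. The obstacle is that samples cannot be taken back, while both the optimal allocation and the furthest answer change with $\varepsilon$.

**Contributions.** **(1)** For any set of accuracies, we identify the exact multiplicative price $\rho(\mu)$ of serving them together. No strategy pays less (Theorem 2.1), and our algorithm NEST pays that price at every instance (Theorem 4.1). For a single accuracy this recovers (1) without either assumption. **(2)** We strengthen (1) in two ways (Corollary 4.2). In general, (1) can hold at a given $\varepsilon_0$ together with the bound $\mathrm e\,T_\varepsilon(\mu)$ at every $\varepsilon<\varepsilon_0$. In Gaussian multi-armed bandits, (1) can hold for all $\varepsilon$ at once. **(3)** We show that $\mathrm e$ is optimal, and that these guarantees are impossible for any sampling rule that, like the one of L$\varepsilon$BAI, does not use $\delta$ (Theorems 2.2 and 3.2).

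| Worst-case price of serving all $\varepsilon$ | Sampling may use $\delta$ | Sampling ignores $\delta$ |
|---|---|---|
| Gaussian $K$-armed bandits | exactly $1$ | at least $\ln K-6$ |
| Transductive linear bandits | $\mathrm e$, tight as $d\to\infty$ | exactly $d$ |

### 1.1 Problem Statement

**Transductive Linear Bandits.** The arms $\mathcal K$ and the answers $\mathcal Z$ are finite subsets of $\mathbb R^d$. There are $K$ arms, and they span $\mathbb R^d$. Pulling $a_t$ returns $X_t=\langle\mu,a_t\rangle+\xi_t$, with independent standard Gaussian noise. The parameter $\mu$ lies in a known set $\mathcal M\subseteq\mathbb R^d$, possibly unbounded. The *$K$-armed bandit* has $\mathcal K=\mathcal Z=\{e_1,\dots,e_K\}$ and $\mathcal M=\mathbb R^K$, with $K\ge2$. We write $L=\ln(1/\delta)$ and $\|x\|_{\mathcal K}=\max_{a\in\mathcal K}|\langle a,x\rangle|$. The vector of pull counts after $t$ rounds is $N_t$.

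**Accuracies.** Let $\mu^\star=\max_z\langle\mu,z\rangle$. The set $\mathcal Z_\varepsilon(\mu)$ of $\varepsilon$-optimal answers is defined by $\langle\mu,z\rangle\ge\mu^\star-\varepsilon$ in the additive case. In the multiplicative case it is defined by $\langle\mu,z\rangle\ge(1-\varepsilon)\mu^\star$, and $\mu^\star>0$ on $\mathcal M$. Statements cover both cases unless we specify one.

The alternative $\neg_\varepsilon z$ is the closure of $\{\lambda\in\mathcal M:z\notin\mathcal Z_\varepsilon(\lambda)\}$. We fix a set $\mathcal E\subseteq[0,\infty)$ of accuracies at which all alternatives are nonempty. When an alternative is empty, some answer is always correct and sampling is unnecessary.

**Identification Strategy.** For each $\delta$, a strategy has one sampling rule, possibly randomized, that runs indefinitely. For each $\varepsilon\in\mathcal E$, it also has a stopping time $\tau_{\varepsilon,\delta}$ and a recommendation $\hat z_\varepsilon$ issued at that time. It is *PAC* if
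$$\mathbb P_\mu\big(\tau_{\varepsilon,\delta}<\infty,\ \hat z_\varepsilon\notin\mathcal Z_\varepsilon(\mu)\big)\le\delta\qquad\text{for all }\mu\in\mathcal M,\ \varepsilon\in\mathcal E,\ \delta\in(0,1).$$
It is *uniformly PAC* if, for all $\mu$ and $\delta$, all issued recommendations are correct on one event of probability at least $1-\delta$. This allows $\varepsilon$ to be selected after seeing the data. Our lower bounds hold for PAC strategies, and our algorithms are uniformly PAC.

## 2 Comparing Accuracies

### 2.1 Lower Bound

**Evidence.** For $n\in\mathbb R_+^K$, let $|n|=\sum_an^a$ and $V_n=\sum_an^aaa^\top$. For $\theta\in\mathbb R^d$, define
$$D_\varepsilon(\theta,n)=\max_{z\in\mathcal Z}\inf_{\lambda\in\neg_\varepsilon z}\tfrac12\|\theta-\lambda\|_{V_n}^2,\qquad T_\varepsilon(\theta)^{-1}=\max_{|w|=1}D_\varepsilon(\theta,w).\tag{2}$$
Thus $T_\varepsilon(\theta)\in(0,\infty]$ is the least mass $|n|$ for which $D_\varepsilon(\theta,n)\ge1$. For $\mu\in\mathcal M$ it is the constant in (1), because incorrect answers contribute zero to the maximum. Degenne and Koolen (2019) proved that this constant is optimal for a single accuracy.

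**Schedules.** A *schedule* is a coordinatewise nondecreasing path $\pi:[0,\infty)\to\mathbb R_+^K$ with $|\pi(t)|=t$. It reaches accuracy $\varepsilon$ at time
$$h_\varepsilon(\theta,\pi)=\inf\{t:D_\varepsilon(\theta,\pi(t))\ge1\}\ \ge\ T_\varepsilon(\theta).$$
A *random schedule* is a Borel probability law on schedules, for the topology of locally uniform convergence.

**Price.** To allow priorities among accuracies, fix weights $c:\mathcal E\to[1,\bar c]$, with $c\equiv1$ by default. Define
$$\rho(\mu)=\min_{P}\ \sup_{\varepsilon}\ \frac{\mathbb E_{\pi\sim P}[h_\varepsilon(\mu,\pi)]}{c(\varepsilon)T_\varepsilon(\mu)},\tag{3}$$
where $P$ ranges over random schedules. Unqualified suprema over $\varepsilon$ range over $\{\varepsilon\in\mathcal E:T_\varepsilon(\mu)<\infty\}$, which we assume nonempty.

**Theorem 2.1.** *Every PAC strategy satisfies, at every $\mu\in\mathcal M$,*
$$\sup_\varepsilon\ \limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_{\varepsilon,\delta}]}{c(\varepsilon)T_\varepsilon(\mu)L}\ \ge\ \rho(\mu).$$

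### 2.2 Value of the Price

**Theorem 2.2.**

*(a) We always have $\rho(\mu)\le\mathrm e$.*

*(b) Suppose that $\mathcal E$ has a largest element $\varepsilon_0$, that $c(\varepsilon_0)=1$, and that $c=\mathrm e$ elsewhere. Then $\rho(\mu)=1$. In particular, $\rho(\mu)=1$ for a single accuracy.*

*(c) In the additive $K$-armed bandit with $\mathcal E=[0,\infty)$ and $c\equiv1$, we have $\rho(\mu)=1$ for all $\mu$.*

*(d) Let $c\equiv1$, and let $\mathcal E$ contain an interval $(0,\varepsilon_0]$ with $\varepsilon_0>0$. For each $d\ge2$, some additive instance with $\mathcal K=\mathcal Z$ and $\mathcal M=\mathbb R^d$ has $\rho(\mu)\ge\mathrm e^{1-2/\sqrt{d-1}}$.*

Part (c) rests on a monotonicity property. Although the optimal proportions change as $\varepsilon$ decreases, the optimal *number* of pulls of every arm increases. Part (d) shows that linear structure can destroy this property. The constant $\mathrm e$ comes from online bidding (Chrobak et al., 2008), a fractional version of which we embed in a linear bandit.

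## 3 From One Accuracy to All Accuracies

### 3.1 Stopping-Recommendation Pairs

We use the pair advocated by Jourdan and Degenne (2022). Given an estimate $\hat\mu$ based on counts $N$, accuracy $\varepsilon$ is certified when $D_\varepsilon(\hat\mu,N)$ exceeds a threshold. The recommendation is a maximizer in (2), which they call an *instantaneous furthest answer*. One confidence ellipsoid validates this test for all $\varepsilon$.

**Lemma 3.1.** *Draw samples with counts $N$ fixed in advance. Let $\hat\mu=V_N^\dagger\sum_tX_ta_t$ be their least-squares estimate, and let $\mathrm{err}=\|\hat\mu-\mu\|_{V_N}/\sqrt2$. For $x>0$,*
$$\mathbb P_\mu\big(\mathrm{err}\ge\sqrt{d/2}+\sqrt x\big)\le\mathrm e^{-x}.$$
*For every $\varepsilon$ with $\sqrt{D_\varepsilon(\hat\mu,N)}>\mathrm{err}$, all instantaneous furthest answers are $\varepsilon$-optimal.*

### 3.2 Sampling Rules That Ignore δ

One could attach these tests to an existing sampling rule. Those of L$\varepsilon$BAI, of Sticky Track-and-Stop (Degenne and Koolen, 2019) and of EB-TC (Jourdan et al., 2023) are *$\delta$-free*: they do not depend on $\delta$. The next result limits all such rules, whatever stopping rules accompany them. Let $R(\mu)$ be the left-hand side in Theorem 2.1 with $c\equiv1$.

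**Theorem 3.2.**

*(a) Some uniformly PAC strategy with $\delta$-free sampling has $R(\mu)\le d$ for all $\mu$.*

*(b) Let $\mathcal E=[0,\infty)$ and $r<d$. On some additive transductive instance in dimension $d$, every PAC strategy with $\delta$-free sampling has $R(\mu)\ge r$.*

*(c) Let $\mathcal E=[0,\infty)$. On some additive $K$-armed instance, every such strategy has $R(\mu)\ge\ln K-6$.*

## 4 NEST Algorithm

**Structure.** NEST (for nested allocations) works in epochs of growing scale $s$. Each epoch estimates $\mu$, draws a schedule for the accuracies whose estimated characteristic time is at most $s$, and follows it with fresh samples. The algorithm has one parameter $\eta\in(0,1/10]$.

Estimation uses proportions $w_G$ such that $V_{w_G}$ is invertible and $\max_{a\in\mathcal K}\|a\|^2_{V_{w_G}^{-1}}\le d$. These exist by the theorem of Kiefer and Wolfowitz (1960).

**Planner.** Let
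$$\mathcal E(\theta,s)=\{\varepsilon\in\mathcal E:T_\varepsilon(\theta)\le s\},\qquad H(\theta,s,\pi)=\sup_{\varepsilon\in\mathcal E(\theta,s)}h_\varepsilon(\theta,\pi),$$
with $\sup\emptyset=0$. A *planner* assigns to $(\theta,s)$ a random schedule $P_{\theta,s}$ under which $H(\theta,s,\pi)\le2s/\eta$ almost surely. Its *value* at $(\theta,s)$ is
$$\sup_{\varepsilon\in\mathcal E(\theta,s)}\frac{\mathbb E_{P_{\theta,s}}[h_\varepsilon(\theta,\pi)]}{c(\varepsilon)T_\varepsilon(\theta)}.$$
An *optimal* planner minimizes this value at each $(\theta,s)$. Lemma D.1 shows that one exists.

**Algorithm 1 (NEST).** Let $M=\lceil\ln(1/\eta)\rceil$, and draw $U$ uniformly from $\{0,1/M,\dots,(M-1)/M\}$. For $k=1,2,\dots$, set
$$s_k=\eta^{-k-U},\qquad r_k=\sqrt{\eta^3/s_k},\qquad m_k=8d\,r_k^{-2}\ln(4K/\eta^5),$$
$$u_k=\sqrt{d/2}+\sqrt{\ln(4k^3/\eta^7)},\qquad\beta_k=\frac{(\sqrt L+2u_k)^2}{(1-\eta)^2},$$
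and perform three steps.

1. *Estimate.* Pull each arm $\lceil m_kw_G^a\rceil$ times and compute the least-squares estimate from these samples. Let $\theta_k$ be the first point, in a fixed enumeration of $\mathbb Q^d$, within $r_k/2$ of it in $\|\cdot\|_{\mathcal K}$.
2. *Plan.* Draw $\pi_k\sim P_{\theta_k,s_k}$ and set $H_k=H(\theta_k,s_k,\pi_k)$. The *checkpoints* are the numbers $\eta(1+\eta)^j<H_k$ for integers $j\ge0$, followed by $H_k$.
3. *Certify.* At each checkpoint $t$, bring the number of pulls of each arm $a$ within this step up to $N^a=\lceil\beta_k\pi_k^a(t)\rceil$. Compute $\hat\mu$ from these samples only. For each uncertified $\varepsilon$ with $\sqrt{D_\varepsilon(\hat\mu,N)}>\sqrt L+u_k$, set $\tau_{\varepsilon,\delta}$ to the current round and recommend an instantaneous furthest answer.

The planner is queried on a countable set, so no measurable selection is needed.

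### 4.1 Upper Bound

**Theorem 4.1.** *NEST is uniformly PAC. With an optimal planner, the following holds for all $\delta\in(0,1)$, $\mu\in\mathcal M$ and $\varepsilon\in\mathcal E$ such that $T=T_\varepsilon(\mu)<\infty$:*
$$\mathbb E_\mu[\tau_{\varepsilon,\delta}]\le\rho(\mu)c(\varepsilon)\,TL+C\bar c\left[(1+T)\Big(\eta L+\frac{\Lambda}{\eta^{5}}+K\Big)+\mathbf 1_{\{2\eta T>1\}}\frac{TL}{\ln(1/\eta)}\right].\tag{4}$$
*Here $C$ is a universal constant and $\Lambda=d\ln(K/\eta)+\ln\ln(3+T)$. In particular, for $\eta=\min\{1/10,L^{-1/6}\}$,*
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_{\varepsilon,\delta}]}{\ln(1/\delta)}\le\rho(\mu)c(\varepsilon)T_\varepsilon(\mu)\qquad\text{for all }\mu\in\mathcal M,\ \varepsilon\in\mathcal E,\tag{5}$$
*which matches Theorem 2.1. For any planner whose value never exceeds a number $v\le3$, both bounds hold with $v$ in place of $\rho(\mu)$.*

With this choice of $\eta$, the remainder in (4) is $O(L^{5/6}\ln L)$, uniformly over any set of pairs $(\mu,\varepsilon)$ on which $T_\varepsilon(\mu)$ is bounded. It involves no gap between competing furthest answers. Theorem 2.2 now gives the following.

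**Corollary 4.2.** *For suitable $\mathcal E$ and $c$, NEST bounds the left-hand side of (5) by any one of the following.*

*(a) $T_{\varepsilon_0}(\mu)$ at a prescribed $\varepsilon_0$, and $\mathrm e\,T_\varepsilon(\mu)$ at every $\varepsilon<\varepsilon_0$.*

*(b) $\mathrm e\,T_\varepsilon(\mu)$ at every accuracy.*

*(c) $T_\varepsilon(\mu)$ at every $\varepsilon\ge0$, in the additive $K$-armed bandit.*

*No strategy can replace $\mathrm e$ by a smaller universal constant in (b), or in (a) when $\varepsilon_0>0$.*

**Explicit Planners.** We do not claim that an optimal planner is efficiently computable in general. For (c), it is a deterministic curve given by the scalar equation (7). For (a) and (b), Lemma B.3 attains $\mathrm e^{1+1/q}$ in place of $\mathrm e$, for arbitrarily large $q$, by concatenating allocations that are each designed for one scale.

**Technical Difficulties.** The constraint $D_\varepsilon(\theta,n)\ge1$ is not convex in $n$, so mixing the plans of successive estimates can lose evidence. NEST commits to one schedule per epoch, and the analysis needs only stability of the optimal value. Restarting creates a second difficulty, since ordinary doubling would lose a constant factor. Widely spaced scales with a random offset make the expected cost of earlier epochs negligible.

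## 5 Related Work

**One Accuracy.** Garivier and Kaufmann (2021) and Degenne and Koolen (2019) established the asymptotic theory for several correct answers. Our Lemma B.2 adapts their change-of-measure argument. Sticky Track-and-Stop already handles ties between furthest answers, and Poiani et al. (2025) analyze it at finite confidence. Recent work treats minimax rates for linear $\varepsilon$-BAI (Maiti et al., 2026), practical sampling with several correct answers (Wang and You, 2026), and optimal constants in general dominated models (Degenne and Serré, 2026). In each case the identification task is fixed in advance. Estimating first and then verifying with a fixed design is an old idea (Kiefer and Sacks, 1963; Karnin, 2016).

**Several Accuracies.** The closest result we know is Theorem 1 of Jourdan et al. (2023), for $K$-armed bandits with a unique best arm $i^\star$ and gaps $\Delta_i$. Their rule EB-TC, tuned at $\varepsilon_0$ and stopped at $\varepsilon$, has asymptotic constant at most
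$$T_{\varepsilon_0}(\mu)\Big(1+\max_{i\ne i^\star}\frac{\varepsilon_0-\varepsilon}{\Delta_i+\varepsilon}\Big)^2.$$
This is optimal at $\varepsilon=\varepsilon_0$. Corollary 4.2(c) gives $T_\varepsilon(\mu)$ everywhere, whereas any $\delta$-free tuning of EB-TC loses a factor at least $\ln K-6$ on some instance.

That paper and Zhao et al. (2023) also bound the error probability of uncertified recommendations for all $\varepsilon$, which is a different objective. The elimination method of Fiez et al. (2019) passes through decreasing accuracies, with a guarantee up to constant and logarithmic factors. Uniformity in $\varepsilon$ and running certificates appear in reinforcement learning (Dann et al., 2017, 2019).

**Online Bidding.** Chrobak et al. (2008) show that $\mathrm e$ is the optimal randomized ratio for online bidding. Lemma B.3 uses the randomly shifted geometric bids from that problem.

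## 6 Conclusion

Asymptotic optimality in $\varepsilon$-BAI extends from one accuracy to all accuracies at an exact price. That price is $1$ for Gaussian multi-armed bandits and at most $\mathrm e$ for transductive linear bandits. Reaching it requires a sampling rule that uses $\delta$.

Our results are theoretical, and we have not optimized the lower-order terms in (4). Two questions remain open: whether $\rho(\mu)$ can be computed efficiently, and whether Theorem 2.2(c) extends to other exponential families.

## A Outline

Appendix B proves the results of Section 2, Appendix C those of Section 3, and Appendix D proves Theorem 4.1.

## B Proofs Related to the Price

### B.1 Regularity

**Lemma B.1.**

*(i) $D_\varepsilon(\theta,n)$ is nonincreasing in $\varepsilon$. In $n$, it is finite, nondecreasing, positively homogeneous and continuous.*

*(ii) For all $\theta,\theta'$,*
$$\Big|\sqrt{D_\varepsilon(\theta,n)}-\sqrt{D_\varepsilon(\theta',n)}\Big|\le\frac{\|\theta-\theta'\|_{V_n}}{\sqrt2}\le\sqrt{|n|/2}\,\|\theta-\theta'\|_{\mathcal K}.$$

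*(iii) For $s>0$, there are proportions $w(\theta,s)$ such that $D_\varepsilon(\theta,s\,w(\theta,s))\ge1$ for all $\varepsilon\in\mathcal E(\theta,s)$.*

*Proof.* (i) Alternatives are nonempty and shrink as $\varepsilon$ grows, so only continuity needs an argument. A finite maximum of infima of linear functions is upper semicontinuous. If $n_i\to n$, then $n_i\ge(1-o(1))n$ coordinatewise. Monotonicity and homogeneity therefore give lower semicontinuity.

(ii) Apply the triangle inequality for $\|\cdot\|_{V_n}$.

(iii) For $\varepsilon\in\mathcal E(\theta,s)$, the sets $\{w:|w|=1,\ D_\varepsilon(\theta,sw)\ge1\}$ are nonempty, compact and nested. Hence they intersect. ∎

Schedules are 1-Lipschitz in $\ell_1$ and start at zero. By Arzelà–Ascoli they form a compact metrizable space, so random schedules form a weakly compact set. The set $\{h_\varepsilon(\theta,\cdot)\le t\}=\{\pi:D_\varepsilon(\theta,\pi(t))\ge1\}$ is closed. Hence $h_\varepsilon$ and $H$ are lower semicontinuous in $\pi$, and $P\mapsto\mathbb E_P[h_\varepsilon]$ is weakly lower semicontinuous. In particular, the minimum in (3) is attained.

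In the additive case with $\mathcal M=\mathbb R^d$, alternatives are unions of half-spaces. For invertible $V_n$, the distance to a half-space gives
$$D_\varepsilon(\theta,n)=\max_z\min_{x\in\mathcal Z\setminus\{z\}}\frac{(\varepsilon+\langle\theta,z-x\rangle)_+^2}{2\|z-x\|^2_{V_n^{-1}}}.\tag{6}$$

### B.2 Proof of Theorem 2.1

**Lemma B.2.** *Fix a PAC strategy, $\mu$, $\varepsilon$, $B>0$ and $\gamma\in(0,1)$. With $\tau=\tau_{\varepsilon,\delta}$,*
$$\lim_{\delta\to0}\mathbb P_\mu\big(\tau\le BL,\ D_\varepsilon(\mu,N_\tau)\le(1-\gamma)L\big)=0.$$

*Proof.* The set $Q=\{n:|n|\le B,\ D_\varepsilon(\mu,n)\le1-\gamma\}$ is compact. For each $z$, it is covered by the open sets $\{n:\frac12\|\mu-\lambda\|_{V_n}^2<1-\gamma/2\}$, where $\lambda\in\mathcal M$ and $z\notin\mathcal Z_\varepsilon(\lambda)$. Take finite subcovers, which do not depend on $\delta$. It then suffices to bound, for one such pair $(z,\lambda)$, the probability of
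$$A=\big\{\tau\le BL,\ \hat z_\varepsilon=z,\ \tfrac12\|\mu-\lambda\|^2_{V_{N_\tau}}\le(1-\gamma/2)L\big\}.$$

The PAC property gives $\mathbb P_\lambda(A)\le\delta$. The log-likelihood ratio of $\mu$ against $\lambda$ at time $t$ is $\frac12\|\mu-\lambda\|^2_{V_{N_t}}+W_t$, where $W_t=\sum_{i\le t}\langle\mu-\lambda,a_i\rangle\xi_i$ is a $\mathbb P_\mu$-martingale. Change of measure and Kolmogorov's maximal inequality yield
$$\mathbb P_\mu(A)\le\mathrm e^{(1-\gamma/4)L}\delta+\mathbb P_\mu\Big(\max_{t\le BL}W_t>\frac{\gamma L}4\Big)\le\delta^{\gamma/4}+\frac{16B\|\mu-\lambda\|_{\mathcal K}^2}{\gamma^2L}.$$
The right-hand side tends to zero. ∎

To prove the theorem, interpolate $N_t$ linearly. Then $\pi_\delta(t)=N_{tL}/L$ is a schedule. Choose $\delta_i\to0$ along which its law under $\mathbb P_\mu$ converges weakly to some $P$. This choice does not depend on $\varepsilon$.

Fix $\varepsilon$, and let $h^\gamma(\pi)=\inf\{t:D_\varepsilon(\mu,\pi(t))\ge1-\gamma\}$, which is lower semicontinuous. Outside the event of Lemma B.2, we have $\min\{h^\gamma(\pi_\delta),B\}\le\tau_{\varepsilon,\delta}/L$. The portmanteau theorem gives
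$$\mathbb E_P[\min\{h^\gamma,B\}]\le\limsup_{\delta\to0}\mathbb E_\mu[\tau_{\varepsilon,\delta}]/L.$$
As $\gamma\downarrow0$, $h^\gamma$ increases to $h_\varepsilon(\mu,\cdot)$. Letting also $B\uparrow\infty$, monotone convergence replaces the left side by $\mathbb E_P[h_\varepsilon(\mu,\pi)]$. Divide by $c(\varepsilon)T_\varepsilon(\mu)$ and take the supremum over $\varepsilon$. ∎

### B.3 Proof of Theorem 2.2(a) and (b)

**Lemma B.3.** *For each $\theta$ and $s_0\ge0$, some random schedule has the following properties.*

- *If $T_\varepsilon(\theta)\le s_0$, then $h_\varepsilon(\theta,\pi)\le s_0$ almost surely.*
- *If $s_0<T_\varepsilon(\theta)<\infty$, then $\mathbb E[h_\varepsilon(\theta,\pi)]\le\mathrm e\,T_\varepsilon(\theta)$.*
- *For each $s>s_0$, $H(\theta,s,\pi)\le6s$ almost surely.*

*Proof.* A *segment of length $s$* moves in direction $w(\theta,s)$ for time $s$. Fix an integer $q\ge1$ and draw $U'$ uniformly from $\{0,1/q,\dots,(q-1)/q\}$. Start with a segment of length $s_0$. Then append, in increasing order, the segments of lengths $\mathrm e^{i+U'}>s_0$ for $i\in\mathbb Z$. This is also well defined for $s_0=0$, since the small lengths are summable. The first property is immediate.

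For $s>s_0$, exactly one segment has length in $[s,\mathrm es)$. By its end, all of $\mathcal E(\theta,s)$ has been reached. It ends before time $s_0+\mathrm e^2s/(\mathrm e-1)\le6s$, and its expected end time is
$$s_0+\frac1q\sum_{l\in\mathbb Z:\ s_0<\mathrm e^{l/q}<\mathrm es}\mathrm e^{l/q}\ \le\ s_0+\big(\mathrm e^{1+1/q}s-s_0\big).$$
Here we used $\mathrm e^{l/q}/q\le\int_{l/q}^{(l+1)/q}\mathrm e^x\,dx$. Taking $s=T_\varepsilon(\theta)$ gives the second property with $\mathrm e^{1+1/q}$ in place of $\mathrm e$. By lower semicontinuity, any weak limit point as $q\to\infty$ has all three properties. ∎

Part (a) follows with $s_0=0$. For (b), the choice $s_0=T_{\varepsilon_0}(\mu)$ gives $\rho(\mu)\le1$, and $h_{\varepsilon_0}\ge T_{\varepsilon_0}$ gives the reverse inequality. ∎

### B.4 Proof of Theorem 2.2(c)

Let arm 1 be a best arm, and put $\Delta_a=\mu_1-\mu_a$ and $\Delta=\min_{a\ne1}\Delta_a$. If a coordinate of $n$ vanishes, then $D_\varepsilon(\mu,n)=0$. Otherwise, by (6), $D_\varepsilon(\mu,n)\ge1$ exactly when some arm $i$ satisfies
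$$\frac1{n^i}+\frac1{n^a}\le\frac{(\varepsilon+\mu_i-\mu_a)_+^2}2\qquad\text{for all }a\ne i.$$
If $i$ satisfies these constraints, then arm 1 satisfies them once $n^1$ and $n^i$ are exchanged. We may therefore take $i=1$ when computing $T_\varepsilon(\mu)$, as observed by Garivier and Kaufmann (2021). In particular, $T_\varepsilon(\mu)$ is finite exactly when $\varepsilon+\Delta>0$, which we now assume.

Put $g_a=(\varepsilon+\Delta_a)^2/2$. The optimal allocation is $n^1_\varepsilon=1/y$ and $n^a_\varepsilon=1/(g_a-y)$, where $y$ minimizes the strictly convex function $1/y+\sum_{a\ne1}1/(g_a-y)$ on $(0,\min_{a\neq 1}g_a)$. Thus $y$ is the unique solution in that interval of
$$\sum_{a\ne1}(g_a/y-1)^{-2}=1.\tag{7}$$
Every term is at most 1, and some term is at least $1/(K-1)$. Hence
$$\frac{(\varepsilon+\Delta)^2}{2(1+\sqrt{K-1})}\le y\le\frac{(\varepsilon+\Delta)^2}4.\tag{8}$$

By the implicit function theorem, $y$ is continuously differentiable in $\varepsilon$. Differentiating (7) gives
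$$\sum_{a\ne1}\frac{g_a/y}{(g_a/y-1)^3}\Big(\frac{g_a'}{g_a}-\frac{y'}y\Big)=0.$$
So $y'/y$ is a convex combination of the numbers $g_a'/g_a=2/(\varepsilon+\Delta_a)$. With (8), this yields
$$0<y'\le\frac{2y}{\varepsilon+\Delta}\le\frac{\varepsilon+\Delta}2<\varepsilon+\Delta_a=g_a'.$$
Every coordinate of $n_\varepsilon$ is therefore continuous and strictly decreasing in $\varepsilon$. By (8), $n_\varepsilon\to0$ as $\varepsilon\to\infty$, and if $\Delta=0$ then $|n_\varepsilon|\to\infty$ as $\varepsilon\to0$.

Set $\pi(0)=0$ and $\pi(T_\varepsilon(\mu))=n_\varepsilon$. If $T_0(\mu)$ is finite, continue in any fixed direction after that time. This schedule has $h_\varepsilon(\mu,\pi)=T_\varepsilon(\mu)$ for all $\varepsilon$. ∎

### B.5 Proof of Theorem 2.2(d)

**Answers.** We first build answers that impose one new constraint at each accuracy. For $m\ge1$ and $\gamma\in(0,1)$, let
$$z_j=\gamma^{2j}e_j,\qquad\mathcal Z^\circ=\{0,z_1,\dots,z_m\},\qquad\mu_j=-1,\qquad\varepsilon_j=\gamma^{2j+1}\qquad(1\le j\le m).$$
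The $\varepsilon_j$-optimal answers are $0$ and the $z_l$ with $l>j$. For $u>1+\gamma$, the parameter $\mu+ue_j$ gives $z_j$ a mean above $\varepsilon_j$, while those answers keep nonpositive means. Consequently
$$D_{\varepsilon_j}(\mu,n)\le(1+\gamma)^2(V_n)_{jj}/2.\tag{9}$$
Conversely, suppose that $V_n$ is diagonal and invertible. The term of (6) with $z=0$ and $x=z_l$ equals $(1+\gamma^{2j+1-2l})^2(V_n)_{ll}/2$. All these terms are at least 1 if
$$(V_n)_{ll}/2\ge1\ \text{ for }1\le l\le j,\qquad(V_n)_{ll}/2\ge\gamma^2\ \text{ for }l>j.\tag{10}$$

**Arms.** Let $m=d-1$, $q=\sqrt m$ and $\sigma_i=\mathrm e^{i/q}$. Take $\gamma\le\min\{1/\sigma_m,\varepsilon_0\}$. Add a coordinate $0$ with $\mu_0=-B$, and set
$$\mathcal A_i=\Big\{e_0+\sqrt{2/\sigma_i}\,\sum_{l=1}^i\zeta_le_l:\ \zeta\in\{\pm1\}^i\Big\},\qquad\mathcal K=\mathcal Z=\mathcal Z^\circ\cup\bigcup_{i=1}^m\mathcal A_i.$$
For large $B$, no element of any $\mathcal A_i$ is $\varepsilon_j$-optimal, so (9) remains valid.

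Spread mass $\sigma_j$ uniformly on $\mathcal A_j$, and a further mass $\gamma^2\sigma_m$ uniformly on $\mathcal A_m$. The design matrix is diagonal and invertible, and it satisfies (10). The terms of (6) with $z=0$ and $x\in\mathcal A_i$ tend to infinity with $B$. For large $B$, we thus have
$$T_{\varepsilon_j}(\mu)\le\sigma_j+\gamma^2\sigma_m\le(1+\gamma)\sigma_j.\tag{11}$$

For any allocation $n$, let $x_i(n)$ be $(1+\gamma)^2/\sigma_i$ times its mass on $\mathcal A_i\cup\{z_i\}$. Since $\gamma^{4j}/2\le1/\sigma_j$, inequality (9) gives the first of the two bounds
$$D_{\varepsilon_j}(\mu,n)\le\sum_{i\ge j}x_i(n),\qquad\sum_i\sigma_ix_i(n)\le(1+\gamma)^2|n|.\tag{12}$$
The second follows from the definition of $x_i$.

**Cost of a Schedule.** Consider a schedule for which the times $t_j=h_{\varepsilon_j}(\mu,\pi)$ are finite. They are nondecreasing in $j$. Put $t_0=0$, and $t_l=t_m$ for $l>m$. For $1\le i,j\le m$, let
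$$y_{ji}=x_i(\pi(t_j))-x_i(\pi(t_{j-1}))\ge0.$$
The first bound in (12) gives $\sum_{j\le l\le i}y_{ji}\ge1$ for each $l\le m$. Summing over $l$ yields $\sum_{j\le i}(i-j+1)y_{ji}\ge m$. The second bound gives
$$(1+\gamma)^2\sum_{l\ge1}\frac{t_l}{\sigma_l}\ \ge\ \sum_{j\le i}y_{ji}\,\sigma_i\sum_{l\ge j}\frac1{\sigma_l}\ =\ \sum_{j\le i}y_{ji}\frac{\mathrm e^{(i-j+1)/q}}{\mathrm e^{1/q}-1}\ \ge\ \mathrm e^{1-1/q}\,m.$$
The last step uses $\mathrm e^u\ge\mathrm eu$ and $q(\mathrm e^{1/q}-1)\le\mathrm e^{1/q}$.

Under a minimizer of (3), inequality (11) gives $\mathbb E[t_l]\le\rho(\mu)(1+\gamma)\sigma_{\min\{l,m\}}$, which is finite. Since $\sum_{l>m}\sigma_m/\sigma_l\le q$, we obtain $\sum_l\mathbb E[t_l]/\sigma_l\le\rho(\mu)(1+\gamma)(m+q)$. Therefore
$$\rho(\mu)\ge\frac{\mathrm e^{1-1/q}}{(1+\gamma)^3(1+1/q)}.$$
As $1+1/q<\mathrm e^{1/q}$, the right side exceeds $\mathrm e^{1-2/q}$ for small $\gamma$. ∎

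## C Proofs for Section 3

### C.1 Proof of Lemma 3.1

The variable $\|\hat\mu-\mu\|_{V_N}$ is the Euclidean norm of the projection of the noise vector onto a fixed subspace of dimension at most $d$. Its mean is at most $\sqrt d$, and Gaussian concentration gives the tail bound. If a maximizer $z$ is not $\varepsilon$-optimal, then $\mu\in\neg_\varepsilon z$, so $D_\varepsilon(\hat\mu,N)\le\mathrm{err}^2$. ∎

### C.2 Proof of Theorem 3.2

**(a)** Use a deterministic sequence of arms with $N_t/t\to w_G$. Certify $\varepsilon$ when $\sqrt{D_\varepsilon(\hat\mu_t,N_t)}$ first exceeds $\sqrt{d/2}+\sqrt{L+\ln(t(t+1))}$. By Lemma 3.1 and a union bound, this strategy is uniformly PAC.

Every arm satisfies $aa^\top\preceq dV_{w_G}$, so $D_\varepsilon(\mu,w_G)\ge1/(dT_\varepsilon(\mu))$. Fix $\gamma>0$. By Lemma B.1(i), there is $b>0$ such that, for small $\delta$ and all $t\ge(1+\gamma)dT_\varepsilon(\mu)L$, the quantity $\sqrt{D_\varepsilon(\mu,N_t)}$ exceeds the threshold by $b\sqrt t$. For these $t$, Lemma B.1(ii) shows that $\tau_{\varepsilon,\delta}>t$ forces $\mathrm{err}\ge b\sqrt t$ at time $t$. The probabilities of the latter events are summable and do not depend on $\delta$. Hence $R(\mu)\le(1+\gamma)d$ for every $\gamma>0$.

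Both lower bounds use a counting argument.

**Lemma C.1.** *Suppose that distinct arms $a^{(j)}$, accuracies $\varepsilon_j$ with $T_{\varepsilon_j}(\mu)<\infty$, and numbers $\alpha_j>0$ satisfy $D_{\varepsilon_j}(\mu,n)\le n^{a^{(j)}}/\alpha_j$ for all $n$. Then every PAC strategy with $\delta$-free sampling has $R(\mu)\ge\sum_j\alpha_j/T_{\varepsilon_j}(\mu)$.*

*Proof.* Assume $R(\mu)<r<\infty$, and choose $\gamma\in(0,1)$ with $R(\mu)<(1-\gamma)r$. Put $b_j=rT_{\varepsilon_j}(\mu)/\alpha_j$. Let $\nu_j(i)$ be the time of the $i$-th pull of $a^{(j)}$, possibly infinite. Its law does not depend on $\delta$.

Given $j$ and $i$, choose $\delta$ with $(1-\gamma)\alpha_jL=i$. For large $i$, we have $\mathbb E_\mu[\tau_{\varepsilon_j,\delta}]\le b_ji$. Apply Lemma B.2 and Markov's inequality, letting $i\to\infty$ and then $B\to\infty$. They show that $\nu_j(i)\le\tau_{\varepsilon_j,\delta}$ with probability tending to one. So there is a sequence $p_i\to0$ such that
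$$\mathbb E_\mu[\min\{\nu_j(i),X\}]\le b_ji+Xp_i\qquad\text{for all }i,\ j\text{ and }X>0.$$

Let $S=\sum_j1/b_j$, $I_j=\lfloor x/b_j\rfloor$ and $X=\sum_jI_j$. The finite times $\nu_j(i)$ are distinct positive integers. As $x\to\infty$, this gives
$$\frac{X^2}2\le\sum_j\sum_{i\le I_j}\mathbb E_\mu[\min\{\nu_j(i),X\}]\le\frac{Sx^2}2+o(x^2).$$
Since $X\sim Sx$, we conclude that $S\le1$. This means $r\ge\sum_j\alpha_j/T_{\varepsilon_j}(\mu)$. ∎

**(b)** Take $\mathcal Z=\mathcal Z^\circ$, $\mu$ and $\varepsilon_j$ from the first paragraph of Appendix B.5, with $m=d$ and $\mathcal M=\mathbb R^d$. Use the arms $a^{(j)}=\sqrt{2/Q^j}\,e_j$, where $Q>1$. By (9), Lemma C.1 applies with $\alpha_j=Q^j/(1+\gamma)^2$. By (10),
$$T_{\varepsilon_j}(\mu)\le\sum_{l\le j}Q^l+\gamma^2\sum_{l>j}Q^l.$$
Choosing $Q$ large and then $\gamma$ small makes $\sum_j\alpha_j/T_{\varepsilon_j}(\mu)\ge r$.

**(c)** Let $\mu_1=0$. For $2\le j\le K$, let $\mu_j=-\gamma^{-2j}$ and $\varepsilon_j=\gamma^{-2j-1}$, with $\gamma\in(0,1)$. The $\varepsilon_j$-optimal arms are $1,\dots,j$, and their gaps are at most $\gamma\varepsilon_j$. The alternative to any one of them is reached by moving $\mu_j$ alone by at most $(1+\gamma)\varepsilon_j$. So Lemma C.1 applies with $a^{(j)}=e_j$ and $\alpha_j=2/((1+\gamma)\varepsilon_j)^2$.

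Put $q=\sqrt{j-1}$. In units of $2/\varepsilon_j^2$, allocate $1+q$ to arm 1, $1+1/q$ to each of the arms $2,\dots,j$, and $\gamma^2$ to each remaining arm. The remaining arms have gaps at least $\varepsilon_j/\gamma$, so this allocation satisfies the constraints in Appendix B.4. Thus $T_{\varepsilon_j}(\mu)\le2((1+q)^2+K\gamma^2)/\varepsilon_j^2$. As $\gamma\to0$, the resulting lower bound on $R(\mu)$ tends to
$$\sum_{i=1}^{K-1}(1+\sqrt i)^{-2}\ \ge\ \sum_{i=1}^{K-1}\big(i^{-1}-2i^{-3/2}\big)\ >\ \ln K-6.$$
A small enough $\gamma$ proves the claim. ∎

## D Proof of Theorem 4.1

Write $\kappa=(1-\eta)^{-2}$. The symbol $\lesssim$ hides universal constants only.

### D.1 Stability of the Plan

**Lemma D.1.** *An optimal planner exists, and its value is always at most $\mathrm e$. Suppose moreover that $\|\theta-\mu\|_{\mathcal K}\le\sqrt{\eta^3/s}$. Then:*

*(i) If $|n|\le2s/\eta$ and $D_\varepsilon(\mu,n)\ge1$, then $D_\varepsilon(\theta,\kappa n)\ge1$. The same holds with $\mu$ and $\theta$ exchanged.*

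*(ii) The optimal value at $(\theta,s)$ is at most $(1+\eta)\kappa^2\rho(\mu)$.*

*Proof.* The laws supported on the closed set $\{H\le2s/\eta\}$ form a compact set, on which the value is lower semicontinuous. Lemma B.3 with $s_0=0$ provides an element of this set with value at most $\mathrm e$.

For (i), Lemma B.1(ii) gives $\sqrt{D_\varepsilon(\theta,n)}\ge1-\eta$. Homogeneity concludes, and the argument is symmetric.

For (ii), draw $\pi$ from a minimizer of (3). Define $\pi'(t)=\kappa\pi(t/\kappa)$ for $t\le s/\eta$, and continue in direction $w(\theta,s)$ afterwards. Then $H(\theta,s,\pi')\le(1+\eta)s/\eta$, so the law of $\pi'$ is feasible for the planner.

Fix $\varepsilon\in\mathcal E(\theta,s)$ and write $h=h_\varepsilon(\mu,\pi)$. If $\kappa h\le s/\eta$, part (i) gives $h_\varepsilon(\theta,\pi')\le\kappa h$. Otherwise, $h_\varepsilon(\theta,\pi')\le(1+\eta)s/\eta\le(1+\eta)\kappa h$. Part (i) also gives $T_\varepsilon(\mu)\le\kappa T_\varepsilon(\theta)$. Hence
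$$\mathbb E[h_\varepsilon(\theta,\pi')]\le(1+\eta)\kappa\,\rho(\mu)c(\varepsilon)T_\varepsilon(\mu)\le(1+\eta)\kappa^2\rho(\mu)c(\varepsilon)T_\varepsilon(\theta).$$
∎

From now on, let $v=\rho(\mu)$ for an optimal planner, and let $v$ be the assumed bound on the value otherwise. In both cases, the value is always at most 3. Under the closeness assumption of Lemma D.1, it is also at most $(1+\eta)\kappa^2v$.

### D.2 Correctness and Concentration

Since $H_k/\eta\le2\eta^{-k-3}\le\eta^{-5k}$, the number of checkpoints in epoch $k$ is at most
$$2+\frac{5k\ln(1/\eta)}{\ln(1+\eta)}\le\frac{2k}{\eta^2}.$$
Conditionally on everything before step 3, the counts at these checkpoints are fixed. Apply Lemma 3.1 with $x=L+\ln(4k^3/\eta^7)$. The probability that $\mathrm{err}\ge\sqrt L+u_k$ at some checkpoint of some epoch $k$ is at most
$$\sum_{k\ge1}\frac{2k}{\eta^2}\cdot\frac{\delta\eta^7}{4k^3}\le\delta.$$
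Outside this event, Lemma 3.1 shows that every recommendation is correct. Thus NEST is uniformly PAC.

Let $A_k=\{\|\theta_k-\mu\|_{\mathcal K}\le r_k\}$. Let $G_k$ be the event that $A_k$ holds and that $\mathrm{err}<u_k$ at all checkpoints of epoch $k$.

Condition on $U$ and the earlier epochs. The least-squares estimate of each arm mean in step 1 is Gaussian and unbiased, with variance at most $d/m_k$. So $A_k$ fails with probability at most $2K\exp(-m_kr_k^2/(8d))=\eta^5/2$. By Lemma 3.1, the condition on $\mathrm{err}$ fails with probability at most $\eta^5/(2k^2)$. Therefore
$$\mathbb P_\mu\big(G_k^c\mid U,\ \text{epochs }1,\dots,k-1\big)\le\eta^5.\tag{13}$$

### D.3 Sample Complexity

Fix $\varepsilon$ with $T=T_\varepsilon(\mu)<\infty$. Let $k_\star=\min\{k:s_k\ge\kappa T\}$, which depends only on $U$. Denote the number of rounds in epoch $k$ by $\ell_k$, so that
$$\ell_k\le m_k+2K+\beta_kH_k.\tag{14}$$

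**Step 1. A good epoch certifies $\varepsilon$.** Suppose that $k\ge k_\star$ and $A_k$ holds. Lemma D.1(i) gives $T_\varepsilon(\theta_k)\le\kappa T\le s_k$. Hence
$$h^{(k)}:=h_\varepsilon(\theta_k,\pi_k)\le H_k\le2s_k/\eta.$$
The first checkpoint $t\ge h^{(k)}$ satisfies $t\le(1+\eta)h^{(k)}+\eta$, and its counts satisfy $N\ge\beta_k\pi_k(h^{(k)})$. By Lemma D.1(i) again,
$$\sqrt{D_\varepsilon(\mu,N)}\ge\sqrt{\beta_k/\kappa}=\sqrt L+2u_k.$$
On $G_k$, Lemma B.1(ii) then gives $\sqrt{D_\varepsilon(\hat\mu,N)}>\sqrt L+u_k$. So $\varepsilon$ is certified by this checkpoint.

It follows that $\tau_{\varepsilon,\delta}\le Y_1+Y_2+Y_3$, where
$$Y_1=\sum_{k<k_\star}\ell_k,\qquad Y_2=m_{k_\star}+2K+\beta_{k_\star}\Big((1+\eta)h^{(k_\star)}\mathbf 1_{A_{k_\star}}+\eta\Big),$$
$$Y_3=\ell_{k_\star}\mathbf 1_{G_{k_\star}^c}+\sum_{i\ge1}\ell_{k_\star+i}\,\mathbf 1_{G_{k_\star}^c\cap\dots\cap G_{k_\star+i-1}^c}.$$

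**Step 2. Deterministic bounds.** We have $s_{k_\star}\le\max\{\eta^{-2},\kappa T/\eta\}\le(1+T)\eta^{-2}$. Since $s_k\ge10^k$, we also have $k_\star\le2+\ln(1+T)$, and thus $u_{k_\star}^2\lesssim\Lambda$. The $m_k$ grow geometrically, so
$$\sum_{k\le k_\star}(m_k+2K)\lesssim(1+T)(\eta^{-5}\Lambda+K).\tag{15}$$
Next, use $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$ and $\kappa(1+\eta)\le1+4\eta$. For a universal constant $C_1$,
$$\beta_k\le\bar\beta:=(1+4\eta)L+C_1\Lambda/\eta\qquad\text{for all }k\le k_\star.\tag{16}$$
Let $\mathcal R$ denote the square bracket in (4).

**Step 3. Earlier epochs.** Hitting times are monotone in $\varepsilon$, so $H_k$ is the limit of a nondecreasing sequence of them. Monotone convergence and the bound 3 on the value give $\mathbb E[H_k\mid U]\le3\bar c\,s_k$.

As $(k,U)$ varies, $s_k$ takes each value $\eta^{-l/M}$, for integers $l\ge M$, exactly once. Since $\eta^{1/M}\le\mathrm e^{-1/2}$ and $\kappa\le2$,
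$$\mathbb E\Big[\sum_{k<k_\star}s_k\Big]=\frac1M\sum_{l\ge M:\ \eta^{-l/M}<\kappa T}\eta^{-l/M}\ \le\ \mathbf 1_{\{2\eta T>1\}}\frac{3\kappa T}{\ln(1/\eta)}.$$
Together with (14)–(16), this gives $\mathbb E[Y_1]\lesssim\bar c\,\mathcal R$.

**Step 4. The main epoch.** On $A_{k_\star}$, the planner's value is at most $(1+\eta)\kappa^2v$, and $T_\varepsilon(\theta_{k_\star})\le\kappa T$. Conditioning on $U$ and $\theta_{k_\star}$ gives
$$\mathbb E\big[h^{(k_\star)}\mathbf 1_{A_{k_\star}}\big]\le(1+\eta)\kappa^3v\,c(\varepsilon)T.$$
We have $(1+4\eta)(1+\eta)^2\kappa^3-1\lesssim\eta$ and $v\,c(\varepsilon)\le3\bar c$. By (15) and (16),
$$\mathbb E[Y_2]-v\,c(\varepsilon)TL\lesssim\bar c\,\mathcal R.$$

**Step 5. Failed epochs.** We have $\ln(4(k+i)^3/\eta^7)\le(1+i)\ln(4k^3/\eta^7)$, so $\beta_{k+i}\le(1+i)\beta_k$. Using $H_k\le2s_k/\eta$ in (14), we obtain $\ell_{k_\star+i}\le(1+i)\eta^{-i}B$ for all $i\ge0$, with a deterministic
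$$B\lesssim(1+T)(\eta^{-5}\Lambda+\eta^{-3}\bar\beta)+K.$$
By (13), given $U$, the $i$ epochs starting from $k_\star$ all fail with probability at most $\eta^{5i}$. Hence
$$\mathbb E[Y_3]\le B\Big(\eta^5+\sum_{i\ge1}(1+i)\eta^{4i}\Big)\lesssim\eta^4B\lesssim\mathcal R.$$

Adding Steps 3–5 proves (4). For $\eta=\min\{1/10,L^{-1/6}\}$ and fixed $T$, we have $\mathcal R=o(L)$, which proves (5). ∎
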